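\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bff}{\mathbf{f}}

\begin{document}

\title{A short derivation of the asymptotically optimal design for regression with AR(2) errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For one-parameter regression with AR(2) errors, Dette, Pepelyshev and Zhigljavsky described the limit of the optimal signed least squares estimator and of its variance as the grid is refined. We obtain this limit from the innovations of the errors by one summation by parts and one integration by parts. The argument treats the three types of autocovariance at once and needs no Taylor expansion beyond first order. The design density in the original statement lacks a fourth derivative, without which the statement is false in general. We prove the theorem with this term restored, under the original assumption of three continuous derivatives.
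\end{abstract}

\noindent Keywords and Phrases: correlated errors; signed least squares; optimal design; BLUE; AR(2) process; innovations

\noindent AMS Subject classification: Primary 62K05; Secondary 62M10

\section{Introduction}

Suppose that a real parameter $\theta$ is to be estimated in the regression model
\begin{equation}\label{model}
 y_j=\theta f(t_j)+\epsilon_j,\qquad t_j=A+(j-1)\Delta\qquad (j=1,\dots,N),
\end{equation}
where $\Delta=(B-A)/(N-1)$, the function $f$ is known and has no zeros in $[A,B]$, and the errors are centered and correlated. Design problems of this kind are usually studied in the limit $N\to\infty$ [see Sacks and Ylvisaker (1966), H\'ajek and Kimeldorf (1974) and N\"ather (1985)]. Dette, Pepelyshev and Zhigljavsky (2016a) showed that least squares with signed weights attains the precision of the best linear unbiased estimator (BLUE), and found the limiting designs for triangular covariance kernels.

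The case of AR(2) errors is the subject of Theorem 4.1 in Dette et al.\ (2016b). There the optimal estimator is approximated by one built from a density on $[A,B]$ and from the values and slopes of the response at the two endpoints, and the limiting variance is identified. The proof starts from the five-diagonal inverse of the covariance matrix. It expands the interior and boundary rows in powers of $\Delta$, separately for each of three types of autocovariance. The resulting density omits a term containing $f^{(4)}$, and Section \ref{sec:exp} shows that the theorem fails without it. The correct density appears in Dette et al.\ (2019), who obtain the continuous time BLUE for four times differentiable $f$ by verifying an equation of Wiener--Hopf type. They treat the limit of the discrete AR(2) model in a supplement, which we have not examined.

The purpose of this note is to give a short proof of the corrected theorem for $f\in C^3[A,B]$. The idea is to leave the inverse covariance matrix in factored form and apply it to a test function. Each factor is then a second order difference operator, whose limit can be read off without any cancellation. The ingredients are classical. The factorization is the innovations decomposition [see Brockwell and Davis (1991)], and its limit is the reproducing kernel inner product of a continuous autoregression [see Parzen (1961) and H\'ajek (1962)]. We claim no novelty for these formulas or for the corrected density, only for the route to the theorem, and the proof uses no result from the works cited.

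Section \ref{sec2} reduces the problem to the limit of one linear functional. Section \ref{sec3} computes this limit and ends with the main result, Theorem \ref{main}. Section \ref{sec4} contains the counterexample and two numerical checks.

\section{Signed least squares and innovations}\label{sec2}

For a function $u$ on $[A,B]$ we write $u_j=u(t_j)$ and $\mathbf u=(u_1,\dots,u_N)^T$. Let $\Sigma$ be the covariance matrix of the errors, assumed positive definite. A design assigns real weights $w_j$ to the points $t_j$. With $c_j=w_jf_j$, the signed least squares estimator (SLSE) is $\mathbf c^T\mathbf y/\mathbf c^T\bff$, and its variance is $\mathbf c^T\Sigma\mathbf c/(\mathbf c^T\bff)^2$. By the Cauchy--Schwarz inequality this variance is at least $1/\bff^T\Sigma^{-1}\bff$, with equality exactly when $\mathbf c$ is proportional to $\Sigma^{-1}\bff$ [as in N\"ather (1985) and Dette et al.\ (2016a)]. Up to a common factor, which does not affect the estimator, the optimal weights are therefore
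\[
 w_j^*=(\Sigma^{-1}\bff)_j/f_j\qquad(j=1,\dots,N).
\]
In terms of the functional $\Lambda_N(y)=\bff^T\Sigma^{-1}\mathbf y$, the optimal SLSE and its variance are
\begin{equation}\label{slse}
 \hat\theta_N(y)=\frac{\Lambda_N(y)}{\Lambda_N(f)},\qquad \Var(\hat\theta_N)=\frac1{\Lambda_N(f)} .
\end{equation}
So it suffices to find $\lim\Lambda_N(y)$ for a class of functions $y$ that contains $f$.

From now on the errors are part of a stationary Gaussian sequence with unit variance satisfying
\begin{equation}\label{ar2}
 \epsilon_j-a_1\epsilon_{j-1}-a_2\epsilon_{j-2}=z_j ,
\end{equation}
where $z_j$ has variance $S>0$ and is independent of $\epsilon_{j-1},\epsilon_{j-2},\dots$. Put $r=\mathbb E[\epsilon_1\epsilon_2]$.

\begin{lemma}\label{lem}
We have $r=a_1/(1-a_2)$ and $S=(1-r^2)(1-a_2^2)$. The matrix $\Sigma$ is positive definite, and for all $\mathbf u,\mathbf v\in\mathbb R^N$
\begin{equation}\label{innov}
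\begin{split}
 \mathbf u^T\Sigma^{-1}\mathbf v={}&u_1v_1+\frac{(u_2-ru_1)(v_2-rv_1)}{1-r^2}\\
 &+\frac1S\sum_{j=3}^N(u_j-a_1u_{j-1}-a_2u_{j-2})(v_j-a_1v_{j-1}-a_2v_{j-2}).
\end{split}
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
Multiplying \eqref{ar2} by $\epsilon_{j-1}$ and taking expectations gives $r=a_1+a_2r$. Hence $\epsilon_j-r\epsilon_{j-1}=z_j+a_2(\epsilon_{j-2}-r\epsilon_{j-1})$, and taking variances gives $1-r^2=S+a_2^2(1-r^2)$. Since $S>0$, we have $|r|<1$ and $|a_2|<1$. The innovations $\epsilon_1,\ \epsilon_2-r\epsilon_1,\ z_3,\dots,z_N$ are uncorrelated, and they arise from $(\epsilon_1,\dots,\epsilon_N)^T$ through a unit triangular matrix $T$. Thus $T\Sigma T^T=V=\mathrm{diag}(1,1-r^2,S,\dots,S)$. It follows that $\Sigma^{-1}=T^TV^{-1}T$, which is \eqref{innov}. \hfill$\Box$

\section{Autoregressive errors of order two}\label{sec3}

As in Dette et al.\ (2016b), the roots of $x^2-a_1x-a_2$ are $e^{-\lambda_1\Delta}$ and $e^{-\lambda_2\Delta}$, where $\lambda_1,\lambda_2$ stay fixed as $N\to\infty$. They are either positive or complex conjugate with positive real part. The three types of autocovariance at lag $k\ge 0$, numbered (4.4)--(4.6) in that paper, are
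\[
 Ce^{-\lambda_1k\Delta}+(1-C)e^{-\lambda_2k\Delta},\qquad
 e^{-\lambda k\Delta}\big(\cos(qk\Delta)+C\sin(qk\Delta)\big),\qquad
 e^{-\lambda k\Delta}(1+Ck).
\]
They belong to distinct real $\lambda_1,\lambda_2$, to $\lambda_{1,2}=\lambda\pm iq$, and to $\lambda_1=\lambda_2=\lambda$, respectively. We shall not need to tell them apart. Set $\beta_1=\lambda_1+\lambda_2>0$, $\beta_0=\lambda_1\lambda_2>0$ and
\begin{equation}\label{const}
 \tau_0=\beta_0^2,\quad \tau_2=\beta_1^2-2\beta_0,\quad \gamma_0=\beta_0\beta_1,\quad \gamma_1=\beta_1^2-\beta_0,\quad s_3=2\beta_0\beta_1 .
\end{equation}
Substituting the three choices of $\lambda_1,\lambda_2$ gives the three lists of constants in their Theorem 4.1.

Throughout this section $f\in C^3[A,B]$. The limiting design will consist of
\begin{equation}\label{design}
\begin{aligned}
 p(t)&=\frac{f^{(4)}(t)-\tau_2f''(t)+\tau_0f(t)}{s_3f(t)},\\
 P_A&=\frac{f'''(A)-\gamma_1f'(A)+\gamma_0f(A)}{s_3f(A)},&
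 Q_A&=\frac{f''(A)-\beta_1f'(A)+\beta_0f(A)}{s_3f(A)},\\
 P_B&=\frac{-f'''(B)+\gamma_1f'(B)+\gamma_0f(B)}{s_3f(B)},&
 Q_B&=\frac{f''(B)+\beta_1f'(B)+\beta_0f(B)}{s_3f(B)}.
\end{aligned}
\end{equation}
The density enters the estimator only through $\int_A^Bpfy\,dt$ with $y\in C^1[A,B]$. If $f\notin C^4[A,B]$, the term $\int_A^Byf^{(4)}dt$ in this integral is read as the Riemann--Stieltjes integral $\int_A^By\,df'''$. This exists and may be integrated by parts, because $f'''$ is continuous and $y$ has bounded variation.

\subsection{The coefficients}

Let $\nabla u_j=(u_j-u_{j-1})/\Delta$. Comparing coefficients shows that
\begin{equation}\label{filter}
 u_j-a_1u_{j-1}-a_2u_{j-2}=\Delta^2\big(\nabla^2u_j+b_1\nabla u_{j-1}+b_0u_{j-1}\big),
\end{equation}
where
\[
 b_1=\frac{1+a_2}{\Delta}=\frac{1-e^{-\beta_1\Delta}}{\Delta}\to\beta_1,\qquad
 b_0=\frac{1-a_1-a_2}{\Delta^2}=\frac{1-e^{-\lambda_1\Delta}}{\Delta}\cdot\frac{1-e^{-\lambda_2\Delta}}{\Delta}\to\beta_0 .
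\]
By Lemma \ref{lem}, $1-r=b_0\Delta^2/(1-a_2)$ and $S=(1-r^2)(1-a_2)b_1\Delta$. Since $a_2\to-1$, we get
\begin{equation}\label{scal}
 \frac{1-r}{\Delta}\to0,\qquad \frac{1-r^2}{\Delta^2}\to\beta_0,\qquad \kappa:=\frac{\Delta^3}{S}\to\frac1{s_3}.
\end{equation}

If $u\in C^k[A,B]$, the mean value theorem for divided differences says that $\nabla^ku_j$ is a value of $u^{(k)}$ on $[t_{j-k},t_j]$. Hence $\nabla^ku_j-u^{(k)}(t_j)\to0$ uniformly in $j$. We apply this to
\[
 G_j=\nabla^2f_j+b_1\nabla f_{j-1}+b_0f_{j-1}\quad(3\le j\le N),\qquad g=f''+\beta_1f'+\beta_0f,
\]
and obtain
\begin{equation}\label{unif}
 \max_{3+k\le j\le N}\big|\nabla^kG_j-g^{(k)}(t_j)\big|\to0
\end{equation}
for $k=0,1$, and also for $k=2$ if $f\in C^4[A,B]$.

\subsection{The limit of the estimator}

Let $y\in C^1[A,B]$. By \eqref{innov} and \eqref{filter},
\begin{equation}\label{exact}
 \Lambda_N(y)=f_1y_1+\frac{(f_2-rf_1)(y_2-ry_1)}{1-r^2}
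 +\kappa\Delta\sum_{j=3}^NG_j\big(\nabla^2y_j+b_1\nabla y_{j-1}+b_0y_{j-1}\big).
\end{equation}
By \eqref{scal}, $(y_2-ry_1)/\Delta=\nabla y_2+y_1(1-r)/\Delta\to y'(A)$, and likewise for $f$. So the second term tends to $f'(A)y'(A)/\beta_0$. In the third term we remove the second difference of $y$ by summation by parts:
\[
 \Delta\sum_{j=3}^NG_j\nabla^2y_j=G_N\nabla y_N-G_3\nabla y_2-\Delta\sum_{j=4}^N\nabla G_j\,\nabla y_{j-1}.
\]
By \eqref{unif}, all remaining sums are Riemann sums of continuous functions, up to errors tending to zero. Consequently $\Lambda_N(y)$ converges to
\begin{equation}\label{limit}
 \Lambda(y)=f(A)y(A)+\frac{f'(A)y'(A)}{\beta_0}+\frac1{s_3}\Big(\big[gy'\big]_A^B+\int_A^B(hy'+\beta_0gy)\,dt\Big),
\end{equation}
where
\[
 h=\beta_1g-g'=-f'''+\gamma_1f'+\gamma_0f .
\]

It remains to integrate by parts. We have $\int_A^Bhy'\,dt=[hy]_A^B-\int_A^By\,dh$ and, by \eqref{const},
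\begin{equation}\label{dens}
 \beta_0g\,dt-dh=df'''+(\tau_0f-\tau_2f'')\,dt=s_3\,pf\,dt .
\end{equation}
Therefore
\[
\begin{split}
 s_3\Lambda(y)={}&g(B)y'(B)-\big(g(A)-2\beta_1f'(A)\big)y'(A)\\
 &+\big(2\gamma_0f(A)-h(A)\big)y(A)+h(B)y(B)+s_3\int_A^Bpfy\,dt .
\end{split}
\]
The four boundary coefficients are the numerators of $Q_B$, $Q_A$, $P_A$ and $P_B$ in \eqref{design}. This establishes the following.

\begin{proposition}\label{prop1}
For every $y\in C^1[A,B]$, the sequence $\Lambda_N(y)$ converges to
\[
 \Lambda(y)=Q_Bf(B)y'(B)-Q_Af(A)y'(A)+P_Af(A)y(A)+P_Bf(B)y(B)+\int_A^Bpfy\,dt .
\]
\end{proposition}

\subsection{The individual weights}

Proposition \ref{prop1} already settles the estimator and its variance. The limits of the weights themselves come from the same identity. Put $c_j=w_j^*f_j$ and $G_{N+1}=G_{N+2}=0$. Taking $\mathbf u=\bff$ and the $j$th unit vector for $\mathbf v$ in \eqref{innov} gives
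\begin{equation}\label{cj}
 c_j=\frac\kappa\Delta\big(G_j-a_1G_{j+1}-a_2G_{j+2}\big)\qquad(3\le j\le N).
\end{equation}
Since $2-a_1=b_1\Delta+b_0\Delta^2$, it follows that
\[
 \Delta c_N=\kappa G_N\to\frac{g(B)}{s_3},\qquad
 c_{N-1}+c_N=\kappa\big((b_1+b_0\Delta)G_N-\nabla G_N\big)\to\frac{h(B)}{s_3}.
\]
These limits are $Q_Bf(B)$ and $P_Bf(B)$. The matrix $\Sigma$ is unchanged when the order of the observations is reversed. So the limits at $A$ follow on replacing $f(t)$ by $f(A+B-t)$, which turns $Q_B,P_B$ into $Q_A,P_A$. For $3\le j\le N-2$, formula \eqref{filter} with the indices reversed gives
\[
 c_j/\Delta=\kappa\big(\nabla^2G_{j+2}-b_1\nabla G_{j+2}+b_0G_{j+1}\big).
\]
If $f\in C^4[A,B]$, then by \eqref{unif} this is uniformly close to the value at $t_j$ of $(g''-\beta_1g'+\beta_0g)/s_3$, a function which equals $pf$ by \eqref{dens}. We arrive at the next statement.

\begin{proposition}\label{prop2}
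As $N\to\infty$,
\begin{align*}
 \Delta w_1^*&\to Q_A,& w_1^*f_1+w_2^*f_2&\to P_Af(A),\\
 \Delta w_N^*&\to Q_B,& w_{N-1}^*f_{N-1}+w_N^*f_N&\to P_Bf(B).
\end{align*}
If $f\in C^4[A,B]$, then also $\max_{3\le j\le N-2}|w_j^*/\Delta-p(t_j)|\to0$.
\end{proposition}

\subsection{General statement}

For $y=f$ the last term of \eqref{exact} is $\kappa\Delta\sum G_j^2$, so that
\begin{equation}\label{squares}
 \Lambda(f)=f^2(A)+\frac{f'(A)^2}{\beta_0}+\frac1{s_3}\int_A^B(f''+\beta_1f'+\beta_0f)^2dt>0 .
\end{equation}
We may therefore pass to the limit in \eqref{slse}, and the two propositions yield the main result.

\begin{theorem}\label{main}
Let the errors in model \eqref{model} be AR(2) with an autocovariance of any of the three types, and let $f\in C^3[A,B]$ have no zeros. Define $p,P_A,P_B,Q_A,Q_B$ by \eqref{const} and \eqref{design}. Then
\[
 D^*=\Big(Q_Bf(B)f'(B)-Q_Af(A)f'(A)+P_Af^2(A)+P_Bf^2(B)+\int_A^Bpf^2dt\Big)^{-1}
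\]
is finite and positive, and the following hold as $N\to\infty$.
\begin{enumerate}
\item[(a)] For every trajectory $y\in C^1[A,B]$, the optimal discrete SLSE $\hat\theta_N(y)$ converges to the continuous SLSE
\[
 \hat\theta(y)=D^*\Big(Q_Bf(B)y'(B)-Q_Af(A)y'(A)+P_Af(A)y(A)+P_Bf(B)y(B)+\int_A^Bpfy\,dt\Big).
\]
\item[(b)] $\Var(\hat\theta_N)\to D^*$.
\item[(c)] The optimal weights have the limits given in Proposition \ref{prop2}.
\end{enumerate}
\end{theorem}

\begin{remark}{\rm
Parts (a) and (b) are Theorem 4.1 of Dette et al.\ (2016b), with a precise meaning given to the approximation and with one change: the density printed there is $(\tau_0f-\tau_2f'')/(s_3f)$. The two statements coincide when $f$ is a polynomial of degree at most three. In general the printed value of $1/D^*$ equals the true one minus $s_3^{-1}\int_A^Bf\,df'''$, so it is correct exactly when this integral vanishes. The term is lost in their Section 4.1, where second differences are replaced by multiples of $\Delta^2f''$ in an expression that is then divided by $\Delta^4$. Note also that $P_A$ arises from the products $w_j^*f_j$. By Proposition \ref{prop2}, the plain sum $w_1^*+w_2^*$ tends to $P_A+Q_Af'(A)/f(A)$.
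}\end{remark}

\begin{remark}{\rm
Part (a) applies to almost every path of the continuous time model $y=\theta f+\varepsilon$, where $\varepsilon$ is the stationary solution of
\[
 d\varepsilon'=-(\beta_1\varepsilon'+\beta_0\varepsilon)\,dt+\sqrt{s_3}\,dW
\]
and $W$ is a Wiener process. A sample of $\varepsilon$ on the grid is ARMA(2,1) rather than AR(2) [see He and Wang (1989)], but the approximation also holds for data with exact AR(2) errors. Recall that $(\varepsilon(A),\varepsilon'(A))$ is centered Gaussian with covariance matrix $\mathrm{diag}(1,\beta_0)$ and is independent of the later increments of $W$. Hence we obtain errors $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_N)^T$ with the AR(2) law by prescribing the innovations
\[
 \epsilon_1=\varepsilon(A),\qquad \epsilon_2-r\epsilon_1=\sqrt{(1-r^2)/\beta_0}\;\varepsilon'(A),\qquad z_j=\sqrt{S/\Delta}\,\big(W(t_j)-W(t_{j-1})\big).
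\]
For these errors \eqref{innov} reads
\[
 \bff^T\Sigma^{-1}\boldsymbol\epsilon=f(A)\varepsilon(A)+\frac{f_2-rf_1}{\sqrt{\beta_0(1-r^2)}}\,\varepsilon'(A)+\sqrt\kappa\sum_{j=3}^NG_j\big(W(t_j)-W(t_{j-1})\big).
\]
By \eqref{scal}, \eqref{unif} and the It\^o isometry, this converges in mean square to
\[
 f(A)\varepsilon(A)+f'(A)\varepsilon'(A)/\beta_0+s_3^{-1/2}\int_A^Bg\,dW .
\]
The limit is $\Lambda(\varepsilon)$, by \eqref{limit} and the identity $[g\varepsilon']_A^B-\int_A^Bg'\varepsilon'dt=\int_A^Bg\,d\varepsilon'$. Thus the SLSE computed from the AR(2) data converges to $\hat\theta(y)$ in mean square, and $\hat\theta(y)\sim N(\theta,D^*)$.
}\end{remark}

\section{Examples}\label{sec4}

\subsection{The fourth derivative cannot be dropped}\label{sec:exp}

Take $f(t)=e^t$ and $\lambda_1=\lambda_2=1$, so that $a_1=2e^{-\Delta}$, $a_2=-e^{-2\Delta}$ and $r=2e^{-\Delta}/(1+e^{-2\Delta})$. Here no limit is needed to see what happens. The numbers $G_j$ are proportional to $e^{t_j}$ and $1-a_1e^\Delta-a_2e^{2\Delta}=0$. So \eqref{cj} shows that $w_3^*=\dots=w_{N-2}^*=0$ for every $N$. This agrees with \eqref{design}, which gives $p\equiv0$, whereas the density without $f^{(4)}$ is the constant $-1/4$.

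The variance can be computed exactly as well. If \eqref{innov} is applied to $\bff$ in reversed order, the sum over $j\ge3$ vanishes and
\[
 \frac1{\Var(\hat\theta_N)}=e^{2B}\Big(1+\frac{(e^{-\Delta}-r)^2}{1-r^2}\Big)=e^{2B}\big(1+e^{-2\Delta}\big)\to2e^{2B},
\]
in accordance with \eqref{squares}. The formula without $f^{(4)}$ gives $2e^{2B}-(e^{2B}-e^{2A})/8$ instead. On $[0,1]$ the limiting variance is thus $0.0677$, not $0.0715$.

\subsection{Polynomial regression functions}

The two numerical examples in Section 5.3 of Dette et al.\ (2016b) have $f^{(4)}=0$ and are not affected. For $f(t)=1$ on $[0,1]$ with $\lambda_1=\lambda_2=1$, formula \eqref{squares} gives $1/D^*=5/4$. For $f(t)=t^2$ on $[0.1,1.1]$ with $\lambda_1=\lambda_2=2$ it gives
\[
 \frac1{D^*}=10^{-4}+10^{-2}+\frac1{32}\int_{0.1}^{1.1}(4t^2+8t+2)^2dt=\frac{164189}{60000}.
\]
Both values agree with those reported there.

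\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Brockwell, P. J. and Davis, R. A. (1991). \emph{Time Series: Theory and Methods}, 2nd ed. Springer, New York.
\item Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2016a). Optimal designs in regression with correlated errors. \emph{Ann. Statist.} 44, 113--152.
\item Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2016b). Optimal designs for regression models with autoregressive errors structure. arXiv:1602.03794. All comments on this paper refer to the version of February 2016.
\item Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2019). The BLUE in continuous-time regression models with correlated errors. \emph{Ann. Statist.} 47, 1928--1959. Preprint arXiv:1611.09804.
\item H\'ajek, J. (1962). On linear statistical problems in stochastic processes. \emph{Czechoslovak Math. J.} 12, 404--444.
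\item H\'ajek, J. and Kimeldorf, G. (1974). Regression designs in autoregressive stochastic processes. \emph{Ann. Statist.} 2, 520--527.
\item He, S. W. and Wang, J. G. (1989). On embedding a discrete-parameter ARMA model in a continuous-parameter ARMA model. \emph{J. Time Ser. Anal.} 10, 315--323.
\item N\"ather, W. (1985). \emph{Effective Observation of Random Fields}. Teubner, Leipzig.
\item Parzen, E. (1961). An approach to time series analysis. \emph{Ann. Math. Statist.} 32, 951--989.
\item Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. \emph{Ann. Math. Statist.} 37, 66--89.
\end{list}

\end{document}
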